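\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\res}{res}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Pot}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Federated Newton Learning with Optimal Privacy--Utility Trade-off
in $\tilde O(\sqrt d)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
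How many communication rounds does private federated learning need if no accuracy may be
sacrificed? We consider $n$ clients with $m$ records each, an untrusted server, and smooth
convex losses in dimension $d$. The best possible utility loss is of order
$\sqrt d/(\varepsilon m\sqrt n)$. Known methods need a number of rounds that is either linear
in $d$ or polynomial in the sample size or a condition number. We give a second-order algorithm
that attains the optimal loss, up to logarithmic factors, in $\tilde O(\sqrt d)$ rounds.
It also attains the optimal loss $d/(\mu\varepsilon^2m^2n)$ for $\mu$-strongly convex problems,
with no dependence of the round bound on $\mu$. The data may be arbitrarily heterogeneous, the
Hessian need not be continuous, and the local model $m=1$ is included. The clients maintain a
lower bound on the objective, made of Gaussian averages of tangent planes. They can change the
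covariances of these Gaussians without changing the slopes. The resulting curvature information
can be released in every iteration within the optimal privacy budget.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients fit a common model by exchanging messages with a server.
Each round of this exchange adds latency, and under differential privacy (DP) it also consumes
part of a fixed privacy budget. Second-order methods promise fewer rounds. Ganesh et
al.~\cite{ganesh} showed that a private cubic regularized Newton method has optimal utility on
centralized data. Huo et al.~\cite{huo}, the starting point of this paper, studied a federated
version and asked how many iterations are needed to reach the best achievable utility. The
iteration bounds in both works are polynomial in the Lipschitz constant $L_2$ of the Hessian and
in the inverse strong convexity $1/\mu$.

The utility itself is well understood. For normalized convex losses and an untrusted server, the
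optimal loss is, up to logarithms,
\begin{equation}\label{eq:alpha}
\alpha=\frac{\sqrt{d\log(1/\delta)}}{\varepsilon m\sqrt n},
\end{equation}
and it is $\alpha^2/\mu$ under strong convexity \cite{bst,lowy}. The number of rounds is much less
understood. Smith et al.~\cite{stu} raised this question for local privacy, and Dagan and
Feldman~\cite{dagan} proved that a single round requires exponentially many samples. For smooth
losses, accelerated noisy gradient methods reach the optimal loss in $\tilde O(\alpha^{-1/2})$
rounds \cite{lowy,gao}, a number that grows polynomially with the amount of data. Cutting-plane
methods avoid this growth but use $\tilde O(d)$ rounds \cite{fgv,stu,salgia}.

Even without privacy, the highly parallel methods of \cite{dbw,bjlls,jst} improve on $d$ rounds
only at moderate accuracy. Interior point methods solve linear programs in $\tilde O(\sqrt d)$
iterations \cite{leesidford,ghadiri}, but they use the structure of linear constraints and
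need an accurate matrix in every iteration. Privacy makes such matrices expensive: releasing
$\sqrt d$ Hessians independently, at the precision we need, would multiply the loss by $d^{1/4}$.

We show that $\tilde O(\sqrt d)$ rounds and optimal utility are compatible for general smooth
convex losses. Table~\ref{tab} compares the round bounds.

\begin{table}[h]
\centering\small
\caption{Rounds of private federated methods for normalized losses.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Method & Convex & $\mu$-strongly convex\\\hline
Accelerated noisy gradients \cite{lowy,gao} & $\tilde O(\alpha^{-1/2})$ & $\tilde O(\mu^{-1/2})$\\\hline
Cutting planes \cite{fgv,stu,salgia} & $\tilde O(d)$ & $\tilde O(d)$\\\hline
Cubic regularized Newton \cite{huo} & not covered & $\tilde O(L_2^{1/2}\mu^{-3/4})$\\\hline
This paper & $\tilde O(\sqrt d)$ & $\tilde O(\sqrt d)$\\\hline
\end{tabular}
\end{table}

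The contributions are the following.
\begin{itemize}
\item[1)] We design an accelerated Newton method that adapts its Gaussian smoothing to a
lower bound held by the clients (\textbf{Algorithms~\ref{alg:main} and~\ref{alg:solve}}).
It is private against the server and any coalition of clients (\textbf{Theorem~\ref{thm:dp}}).
\item[2)] We prove that it has utility loss $\tilde O(\alpha)$ after $\tilde O(\sqrt d)$ rounds
(\textbf{Theorem~\ref{thm:main}}). To our knowledge, no earlier method reaches this loss in $o(d)$
rounds once $\alpha\le d^{-2}$.
\item[3)] For strongly convex problems we obtain the loss $\tilde O(\alpha^2/\mu)$ in
$\tilde O(\sqrt d)$ rounds (\textbf{Corollary~\ref{cor:sc}}). The round bound involves neither
$\mu$ nor $L_2$.
\end{itemize}

Several ingredients come from earlier work. We use Gaussian smoothing \cite{dbw,bjlls} and the
local stability of its Hessian \cite{jst}. The primal step combines estimate
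sequences~\cite{nesterov}, ball acceleration~\cite{ball} and momentum damping~\cite{damp}.
Adapting a Gaussian to accumulated Hessians appears in bandit optimization~\cite{lattimore}.
We also use a trace-power spectral potential as in \cite{alo}, linear tilts in the spirit of
stochastic localization~\cite{eldan}, and the small sensitivity of gradient differences of smooth
losses~\cite{arora}.

Section~\ref{sec:pre} formulates the problem and Section~\ref{sec:alg} gives the algorithm.
Sections~\ref{sec:dp} and~\ref{sec:conv} treat privacy and convergence, and Section~\ref{sec:end}
lists open questions. The proofs are in the appendix.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius
norm, $\|s\|_Q^2=s^\top Qs$, $\ip XY=\tr X^\top Y$, and $\sym X=(X+X^\top)/2$. The projection
onto $\X$ is $\Pi_\X$, and $z\sim\mathcal N(0,I_d)$. The letters $C,c$ denote positive universal
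constants whose values may change. The notation $\tilde O$ hides powers of $\log(2d/\alpha)$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Basic Setup}
Client $i\in[n]$ holds records $\zeta_i^{(1)},\dots,\zeta_i^{(m)}$. The goal is to solve
\[
f^*=\min_{x\in\X}f(x),\qquad f(x)=\frac1{nm}\sum_{i,j}l(x,\zeta_i^{(j)}).
\]
\begin{assumption}\label{as}
The set $\X\subset\R^d$ is closed and convex, with diameter at most $D$. Every $l(\cdot,\zeta)$ is
convex and $L_1$-smooth on $\R^d$, and $\|\nabla l(x,\zeta)\|\le L_0$ for $x\in\X$.
\end{assumption}
By translating and rescaling, we take $0\in\X$, $D=1$ and $L_0+L_1D=1$ in the algorithm and its
analysis. The final bounds are stated in the original units.

\subsection{Gaussian Lower Models}
Let $\phi$ be smooth and convex. A \emph{probe} of $\phi$ is a pair $\pi=(p,S)$ with $p\in\R^d$ and
$S\succ0$. With $Y\sim\mathcal N(p,S)$, its slope, offset and Hessian are
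\[
g_\pi=\E\nabla\phi(Y),\qquad h_\pi=\E[\ip{\nabla\phi(Y)}Y-\phi(Y)],\qquad H_\pi=\E\nabla^2\phi(Y).
\]
Here $\nabla^2\phi$ exists almost everywhere. Averaging tangent planes gives
\begin{equation}\label{eq:minorant}
\phi(x)\ge\ip{g_\pi}x-h_\pi\qquad\text{for all }x .
\end{equation}

\subsection{Threat Model and DP}
In one \emph{round}, the server broadcasts a message and every client replies. The \emph{view}
against client $i$ consists of all messages, together with the data and randomness of the server
and of the other clients.
\begin{definition}
A protocol is $(\varepsilon,\delta)$-DP if, for every $i$, the views $V,V'$ against client $i$
on two datasets that differ in one record of that client satisfy
$\mathbb P\{V\in\mathcal O\}\le e^\varepsilon\mathbb P\{V'\in\mathcal O\}+\delta$ for all
measurable $\mathcal O$.
\end{definition}

\subsection{Problem Statement}
We address two questions.
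\begin{itemize}
\item[(a)] Can a private protocol reach the optimal utility in a number of rounds that is
sublinear in $d$ and polylogarithmic in everything else?
\item[(b)] Can the curvature information for such a protocol be kept up to date within the same
privacy budget?
\end{itemize}
We count rounds and place no restriction on local computation. In particular, clients evaluate
Gaussian integrals of their own losses exactly.

\section{Main Algorithm}\label{sec:alg}
\paragraph{Parameters.} The input is a number $\alpha\in(0,1]$. For a large universal constant
$C_0$, put
\begin{gather*}
k=\lceil C_0\log(2d/\alpha)\rceil,\qquad \nu=e^{-k},\qquad \tau=k^{-4},\qquad\eta=d^{3/2},\\
T=\lceil k^8\sqrt d\,\rceil,\qquad \sigma=\alpha\sqrt{32T/d},\qquad
\bar A=\frac d{\alpha k^{25}},\qquad \Lambda=k^8\bar A .
\end{gather*}
These choices give
\begin{equation}\label{eq:noise}
\sigma\Lambda\le k^{-12}\sqrt\eta .
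\end{equation}

\paragraph{Objective.} We minimize $\Phi=\phi_0+\frac1{nm}\sum_{i,j}\phi_{ij}$ over $\R^d$, where
\[
\phi_0(x)=\frac{\dist(x,\X)^2}{2\nu}+\frac\nu2\|x\|^2,\qquad
\phi_{ij}(x)=l(x,\zeta_i^{(j)})+\frac{\dist(x,\X)^2}2+\frac\nu2\|x\|^2 .
\]
The Hessians of all these functions lie between $\nu I$ and $(3/\nu)I$, and
$\nabla^2\phi_{ij}\preceq3I$. Let $F(x,B)=\E\Phi(x+Bz)$. This function is jointly convex, and it is
nondecreasing in $BB^\top$. The symbols $\nabla F$ and $\nabla^2F$ refer to derivatives in $x$.

\paragraph{State.} The public state consists of points $x,u$, a weight $A$, and matrices
$B,\hat R$. Each summand of $\Phi$ also carries a measure of total mass $A$ on its probes.
The server keeps this measure for $\phi_0$, and client $i$ keeps it for $\phi_{ij}$. The symbol
$\int$ means integration over the probes of all summands, each summand having its weight in
$\Phi$. The total curvature is
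\[
H=\eta I+\int H_\pi .
\]
The server does not know $H$. It maintains an estimate $\hat R$ of $HB$ and computes
\begin{gather*}
W=\sym(B^\top\hat R),\qquad \hat H=B^{-\top}WB^{-1},\\
\Omega=W^{-k-1},\qquad\Xi=B\Omega B^\top,\qquad\omega=\big(d+\tr W^{-2k-1}\big)^{1/2}.
\end{gather*}
The matrix $\Omega$ is large in the directions where the smoothing is too narrow for the available
curvature. For a probe, let $U=S^{-1}(Y-p)$. By Gaussian integration by parts,
\[
q_\pi:=\nabla_p\big(h_\pi-\ip\Xi{H_\pi}\big)=\E\big[\nabla^2\phi(Y)(Y-\Xi U)\big].
\]
Finally, let $\res(w)=\int(q_\pi-H_\pi u)-Hw$.

\paragraph{Releases.} Every quantity that the server needs is a known term plus an average of
contributions from the records. To \emph{release it at threshold $\lambda$}, each client clips every
contribution to Euclidean or Frobenius norm $\lambda$, averages its $m$ contributions, and adds
independent $\mathcal N(0,n\sigma^2\lambda^2)$ noise to each entry. The server averages the replies,
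so the noise in each entry has standard deviation $\sigma\lambda$. A release takes one round.
To \emph{refresh} is to release, at threshold $\Lambda/\sqrt\eta$, the change in $HB$ since the
previous refresh or the initialization, and to add the result to $\hat R$.

\begin{algo}[Private federated Newton method]\label{alg:main}
Set $x=u=0$, $A=\nu^2$, $B=\eta^{-1/2}I$ and $\hat R=\eta B$. Each summand starts with mass $A$ on
the probe $(0,BB^\top)$. While $A<\bar A$, perform the following steps.
\begin{enumerate}
\item \textbf{Predict.} Start from $w=0$ and repeat $k^2$ times: release $\res(w)$ at threshold
$\Lambda(1+\omega/\sqrt\eta+\|w\|)$, and add $\hat H^{-1}$ times the result to $w$. Then set
\[
v=u+w,\quad\Theta=\omega+\sqrt d\,\|w\|,\quad\theta=\tau/\Theta,\quad
A'=\frac A{1-\theta},\quad B'=(1-\theta)B .
\]
\item \textbf{Newton step.} Let $y_0=(1-\theta)x+\theta v$. Release $\theta A'\nabla^2F(y_0,B')$ at
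threshold $\Lambda$, and let $Q$ be $\hat H$ plus the symmetric part of the result. Run
Algorithm~\ref{alg:solve} on
\[
\Psi(s)=\theta A'F(y_0+s,B')+\tfrac12\|s\|_{\hat H}^2,\qquad
\mathcal K=\{s:\|s\|_{\hat H}\le k^{-3}\}.
\]
It returns $s$ and a normal vector $(\gamma-1)\hat Hs$, where $\gamma\ge1$, and $\gamma>1$ only if
$\|s\|_{\hat H}=k^{-3}$. Put $y=y_0+s$ and $a=\theta A'/\gamma$.
\item \textbf{Rebalance.} Obtain $\Delta$ from Algorithm~\ref{alg:solve} with
$\Psi(\Delta)=\frac12\|\Delta\|_H^2-\ip{\hat Hs-\theta dw}\Delta$, $\mathcal K=\R^d$ and $Q=\hat H$.
\emph{Tilt} every probe $(p,S)$, that is, replace it by the mixture of the probes
\[
(p+r\Delta,\ S-k^2\Delta\Delta^\top),\qquad r\sim\mathcal N(0,k^2),
\]
reweighted by $1+\Pi_{[-1,1]}(r/k^2)$. This preserves mass. Give every summand the new probe
$(y,B'B'^\top)$ with mass $a$. With $\bar\Delta=B^{-1}\Delta$, update
\[
x\gets\frac{(\gamma-1)Ax+A'y}{\gamma(A+a)},\quad A\gets A+a,\quad
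u\gets u+\theta w+\frac\eta d\Delta,\quad B\gets B'(I-k^2\bar\Delta\bar\Delta^\top).
\]
Refresh, and recompute $W,\Omega,\Xi$.
\item \textbf{Widen} (only if $\gamma=1$). For every probe let
$S(t)=e^{-2t}S+(1-e^{-2t})\Xi$, and let $p(t)$ be the unique center that \emph{keeps the slope
$g_\pi$ unchanged}. Define
\[
V=\dot p+(\Xi-S)U,\qquad e_\pi=\E[V^\top\nabla^2\phi(Y)V],\qquad
\mathcal E(t)=\int_0^t\Big(\int e_\pi\Big)dt' .
\]
Release values of $t\mathcal E(t)$ at threshold $\Lambda/\eta$. If the released value at $\theta$ is
at most $3.5\tau^2$, take $t=\theta$. Otherwise bisect on $[0,\theta]$ until the released value lies
in $[1.5\tau^2,3.5\tau^2]$. Move every probe to $(p(t),S(t))$, set
$B\gets e^{-t}B(I+\frac34t\Omega)$, and refresh.
\end{enumerate}
Output $\hat x=\Pi_\X(x)$. If $T$ rounds are exhausted first, or a public quantity is undefined,
output $0$. An undefined contribution of a record is replaced by $0$.
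\end{algo}

\begin{algo}[Incremental solver]\label{alg:solve}
The input is a function $\Psi$, a closed convex set $\mathcal K\ni0$ and a matrix $Q\succ0$.
Set $s_0=0$, and let $G_0$ be the release of $\nabla\Psi(0)$ at threshold $\Lambda/\sqrt d$.
For $j=0,\dots,J$, where $J=k^2$, let
\[
s_{j+1}=\arg\min_{s\in\mathcal K}\ \ip{G_j}s+\tfrac12\|s-s_j\|_Q^2 ,
\]
and let $G_{j+1}-G_j$ be the release of $\nabla\Psi(s_{j+1})-\nabla\Psi(s_j)$ at threshold
$\Lambda\|s_{j+1}-s_j\|$. Return $s_{J+1}$ and the vector $-G_J-Q(s_{J+1}-s_J)$, which is an outer
normal to $\mathcal K$ at $s_{J+1}$.
\end{algo}

\begin{remark}
The probes give an affine lower bound on $A\Phi$. Step~2 produces a new tangent plane, and Step~3
cancels its slope by tilting the old probes. The point $v$ is chosen so that this cancellation
has no first-order cost. A small tilt suffices only if $B^\top HB$ stays bounded below, which is
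the task of Step~4. A change of covariance would normally disturb the slopes. Each client removes
this disturbance by recentering its own probes, and this needs no communication.
\end{remark}

\section{Privacy Analysis}\label{sec:dp}
The probes of a record depend only on that record and on the broadcasts. Clipping therefore
controls the sensitivity of every message.
\begin{theorem}\label{thm:dp}
Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$. If $\alpha$ is at least the value
in~\eqref{eq:alpha}, then Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP.
\end{theorem}
\begin{proof} See Appendix~\ref{app:dp}. \end{proof}
\begin{remark}
Question (b) is answered by releasing increments of $HB$. The Hessian of one record can change
completely in one iteration along directions in which $B$ is narrow. Multiplying by $B$ compensates
for this. Up to logarithms, the contribution of a record to $HB$ has Frobenius norm at most
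$\bar A\sqrt{d/\eta}$, while its increment has norm at most $\bar A/\sqrt\eta$. This factor $\sqrt d$
pays for both the composition of $\sqrt d$ releases and the accumulation of their noise.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
Let $x^\circ$ minimize $\Phi$, and let $\Pen(W)=\frac1k\tr W^{-k}$. Our potential is
\[
\Pot=AF(x,B)+\int\big(h_\pi-\ip{g_\pi}{x^\circ}\big)+\frac d2\|u-x^\circ\|^2+\Pen(W).
\]
By \eqref{eq:minorant} and Jensen's inequality,
\begin{equation}\label{eq:pot}
\Pot\ge A\big(\Phi(x)-\Phi(x^\circ)\big)+\frac d2\|u-x^\circ\|^2+\Pen(W).
\end{equation}
Call a state \emph{regular} if $W\succ0$, every probe has $S\succeq BB^\top$, $\Pot\le dk^2$,
and no contribution has been altered by clipping so far.

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{as} holds and $\bar A\ge1$. There are universal constants
$C_1,c_1>0$ such that, with probability at least $1-\nu$, the following holds for each of the first
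$k^6\sqrt d$ iterations (run without the limit on rounds). If this iteration and all earlier ones
start from regular states, then it uses $O(k^2)$ rounds, involves no clipping, and preserves
$W\succ0$ and $S\succeq BB^\top$. Moreover, the new potential $\Pot^+$ satisfies
\[
\Pot^+-\Pot\le\begin{cases}-\tau\Theta&\text{if }\gamma>1,\\
\tau(C_1\sqrt d-c_1\Theta)&\text{if }\gamma=1.\end{cases}
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:step}. \end{proof}

Thus every iteration either lowers $\Pot$ by about $\tau\sqrt d$, or raises $\log A$ by about
$\tau/\sqrt d$ while adding $O(\tau\sqrt d)$ to $\Pot$. This gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds and $\alpha\in(0,1]$. Algorithm~\ref{alg:main} uses
$O(\sqrt d\log^8(2d/\alpha))$ rounds, and with probability at least $1-\alpha^3$,
\[
f(\hat x)-f^*\le2k^{27}\alpha\,(L_0+L_1D)D .
\]
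In particular, for $\varepsilon\le1$ and $\delta\le1/e$, there is an $(\varepsilon,\delta)$-DP
protocol with $\tilde O(\sqrt d)$ rounds and
\[
\E f(\hat x)-f^*=\tilde O\bigg((L_0+L_1D)D\,\frac{\sqrt{d\log(1/\delta)}}{\varepsilon m\sqrt n}\bigg).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{corollary}\label{cor:sc}
If in addition $f$ is $\mu$-strongly convex on $\X$, there is an $(\varepsilon,\delta)$-DP protocol
with $\tilde O(\sqrt d)$ rounds and
\[
\E f(\hat x)-f^*=\tilde O\bigg(\frac{(L_0+L_1D)^2\,d\log(1/\delta)}{\mu\,\varepsilon^2m^2n}\bigg).
\]
If $L_1/\mu\le c/(\alpha\log^C(2d/\alpha))$, with $\alpha$ as in \eqref{eq:alpha}, then $L_0+L_1D$
can be replaced by $L_0$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
The known lower bounds on the utility loss are of order $L_0D\alpha$ and $L_0^2\alpha^2/\mu$, up to
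logarithms. They are due to \cite{bst} for one client, and to \cite{lowy} for many clients under that
paper's conditions on the protocol and the privacy parameters. Our bounds match them when
$L_1D=\tilde O(L_0)$. The last part of Corollary~\ref{cor:sc} matches them for all condition numbers
up to nearly $1/\alpha$. The quantity $L_0+L_1D$ also appears in the bound of \cite{huo}.
\end{remark}

\begin{remark}
Using an accelerated gradient method \cite{lowy,gao} whenever it is faster gives optimal
utility in $\tilde O(\min\{\alpha^{-1/2},\sqrt d\})$ rounds. For comparison, nonsmooth convex
minimization with polynomially many gradient queries per round needs $\tilde\Omega(\sqrt d)$ rounds
even without privacy~\cite{bjlls}. That lower bound concerns a different model, and we do not prove
that $\sqrt d$ rounds are necessary in ours.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}
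For smooth convex losses, optimal private utility without a trusted server can be reached in
$\tilde O(\sqrt d)$ rounds. The main open questions are whether the same holds for nonsmooth losses,
and whether a matching lower bound holds for arbitrary protocols. Our result concerns round
complexity only. Some messages contain $d^2$ real numbers, we have not bounded the local
computation, and the logarithmic factors are far from optimized.

\appendix
\section{Supporting Lemmas}
Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in all other
parameters. It can be made as small as needed by increasing $C_0$. We write $X\approx X'$ if
$(1-o(1))X'\preceq X\preceq(1+o(1))X'$.

\begin{lemma}\label{lem:gauss}
Let $\nu I\preceq\nabla^2\phi\preceq(3/\nu)I$.
\begin{itemize}
\item[1)] If $\|B^{-1}(p'-p)\|+\|B^{-1}\tilde B-I\|_F\le k^{-2}$, then the probes $\pi=(p,BB^\top)$
and $\pi'=(p',\tilde B\tilde B^\top)$ satisfy $H_{\pi'}\approx H_\pi$.
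\item[2)] Let $S\succeq BB^\top/2$, $M\succeq0$ and $\tilde M=BMB^\top$. Then
$\tr(H_\pi\tilde MS^{-1}\tilde M)$ and $\E[(\tilde MU)^\top\nabla^2\phi(Y)\tilde MU]$ are both at most
$Ck\|M\|_F\ip{\tilde M}{H_\pi}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the standard fact that a quadratic polynomial $q$ of a Gaussian vector satisfies
$\mathbb P\{|q|>t\|q\|_{L^2}\}\le Ce^{-ct}$.

1) The log-likelihood ratio of the two Gaussians is quadratic, with $L^2$ norm $O(k^{-2})$ under
either law. Outside a set of probability at most $\nu^4$ under both laws, the densities therefore
agree within a factor $1\pm C/k$. That set contributes at most $3\nu^3I$ to either Hessian, while both
Hessians are at least $\nu I$.

2) Put $\kappa=\|S^{-1/2}\tilde MS^{-1/2}\|_F\le2\|M\|_F$. The first bound follows from
$\tilde MS^{-1}\tilde M\preceq\kappa\tilde M$. Let $q=U^\top\tilde MU-\tr(\tilde MS^{-1})$, so that
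$\|q\|_{L^2}=\sqrt2\kappa$. Integrating by parts twice and using the symmetry of $\nabla^4\phi$
(mollify $\phi$ and pass to the limit), we get
\[
\E[(\tilde MU)^\top\nabla^2\phi\,\tilde MU]=\tr(H_\pi\tilde MS^{-1}\tilde M)+\E[\ip{\tilde M}{\nabla^2\phi}\,q].
\]
The variable $\ip{\tilde M}{\nabla^2\phi}$ lies between $\nu\tr\tilde M$ and $(3/\nu)\tr\tilde M$.
The event $|q|\le Ck\kappa$ contributes at most $Ck\kappa\ip{\tilde M}{H_\pi}$ to the last term.
For $C$ large, its complement contributes at most $\kappa\nu\tr\tilde M\le\kappa\ip{\tilde M}{H_\pi}$.
\end{proof}

Part 2) suggests measuring a symmetric perturbation $\D$ of $W$ by the norm
\[
[\D]=\sup_{M\succeq0,\,M\ne0}\frac{|\ip M\D|}{\sqrt{\|M\|_F\ip MW}} .
\]

\begin{lemma}\label{lem:pen}
If $W\succeq I/4$ and $[\D]\le1/k$, then $-2[\D]W\preceq\D\preceq2[\D]W$ and
\[
\Pen(W+\D)\le\Pen(W)-\ip\Omega\D+Ck^2\omega[\D]^2 .
\]
\end{lemma}
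\begin{proof}
The first claim follows by taking $M$ of rank one. Next we show that
\begin{equation}\label{eq:second}
\tr(W^{-k-1}\D W^{-1}\D)\le C\sqrt{\log(ed)}\,\|W^{-k}\|_F[\D]^2 .
\end{equation}
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $W$, with orthonormal eigenvectors $e_i$.
Fix $j$, let $P$ have the columns $e_i/\sqrt{\lambda_i}$ for $i\le j$, and put $X=W^{-1}\D P$,
$G=X^\top WX$ and $t_j=\tr G=\ip\D{XP^\top}$. Define $Z_\pm=XG^{-1/4}\pm PG^{1/4}$, using the
pseudoinverse. Then
\[
Z_+Z_+^\top-Z_-Z_-^\top=4\sym(XP^\top),\qquad Z_\pm^\top WZ_\pm\preceq4G^{1/2}.
\]
Hence $\|Z_\pm Z_\pm^\top\|_F\le16\sqrt{t_j}$ and $\ip{Z_\pm Z_\pm^\top}W\le4\sqrt{jt_j}$.
It follows that $t_j\le C[\D]j^{1/4}\sqrt{t_j}$, that is, $t_j\le C[\D]^2\sqrt j$. The left side of
\eqref{eq:second} equals $\sum_j\lambda_j^{-k}(t_j-t_{j-1})$, with $t_0=0$. The weights are
nonincreasing, so summation by parts bounds it by $C[\D]^2\sum_j\lambda_j^{-k}/\sqrt j$.
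Cauchy--Schwarz gives \eqref{eq:second}.

The second derivative of $\Pen$ in the direction $\D$ is
\[
\sum_{j=1}^{k+1}\tr(W^{-j}\D W^{-(k+2-j)}\D)\le(k+1)\tr(W^{-k-1}\D W^{-1}\D),
\]
as one sees in the eigenbasis of $W$. Along the segment from $W$ to $W+\D$, the matrix changes by a
factor $1\pm2/k$, so the right side of \eqref{eq:second} changes by at most a constant factor.
Since $\|W^{-k}\|_F\le2\omega$, Taylor's theorem completes the proof.
\end{proof}

Write $N=\hat R-HB$ for the estimation error, so that $W=B^\top HB+\sym(B^\top N)$.

\begin{lemma}\label{lem:frame}
Suppose that $H\succeq\eta I$, $\|N\|\le\sqrt\eta/k$ and $W\succeq I/4$. In 2)--4), the
quantities among $H,B,N$ that are not mentioned stay fixed.
\begin{itemize}
\item[1)] $W\approx B^\top HB$, and so $\hat H\approx H$.
\item[2)] Let $E$ be symmetric with $\beta=\|W^{1/2}E\|_F\le1$. Replacing $B$ by $B(I+E)$ changes
$W$ by a matrix $\D$ with $[\D]\le C\beta$ and $|\ip\Omega\D|\le C\beta\omega$.
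\item[3)] For $0\le t\le\tau$, replacing $B$ by $(1-t)B$ changes $W$ by a factor $1\pm Ct$ and raises
$\Pen$ by at most $Ct\sqrt d\,\omega$.
\item[4)] Replacing $N$ by $N+Z$ changes $W$ by a matrix $\D$ with $[\D]\le Cd^{1/4}\|Z\|/\sqrt\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1) follows from $|b^\top B^\top Nb|\le k^{-1}\|Bb\|_H\|b\|\le2k^{-1}\|Bb\|_H\|b\|_W$ for every
vector $b$. It implies $\|BX\|_F\le2\|W^{1/2}X\|_F/\sqrt\eta$ for every matrix $X$.

For 2), put $\bar W=B^\top HB$. Then
\begin{equation}\label{eq:frame}
\D=E\bar W+\bar WE+E\bar WE+\sym(EB^\top N).
\end{equation}
Cauchy--Schwarz on each term gives $|\ip M\D|\le C\beta\|W^{1/2}M\|_F$ for symmetric $M$. Now use
$\|W^{1/2}M\|_F^2\le\|M\|_F\ip MW$ for $M\succeq0$, and $\|W^{1/2}\Omega\|_F\le\omega$.

Part 3) follows from 1) and $\tr W^{-k}\le2\sqrt d\,\omega$. For 4), if $M\succeq0$, then
$|\ip M{B^\top Z}|\le\|Z\|\,\|BM^{1/2}\|_F\|M^{1/2}\|_F$ and $\|M^{1/2}\|_F^2\le\sqrt d\,\|M\|_F$.
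\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
We use three facts about zero-concentrated DP (zCDP) from \cite{zcdp}. Adding
$\mathcal N(0,s^2I)$ to a query of sensitivity $b$ is $b^2/(2s^2)$-zCDP. The parameters add under
adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Given the earlier messages, changing one record changes only its own contribution. A message of
client $i$ therefore has sensitivity $2\lambda/m$ and is $2/(m^2n\sigma^2)$-zCDP. The rest of the
view is obtained by post-processing. There are at most $T$ messages, so the view is $\rho$-zCDP with
\begin{equation}\label{eq:rho}
\rho=\frac{2T}{m^2n\sigma^2}=\frac d{16m^2n\alpha^2}\le\frac{\varepsilon^2}{16\log(1/\delta)} .
\end{equation}
This implies $(\varepsilon,\delta)$-DP.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
We first analyze the iteration without clipping. Section~\ref{app:clip} then verifies each threshold,
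using only facts about the releases that precede it. Terms of size $e^{O(k)-ck^2}$ are called
\emph{negligible} and are absorbed in the other errors. Note that $d,\bar A\le e^k$, $A\le2\bar A$ and
$\theta\le\tau/\sqrt d$.

\subsection{The Noise and the State}
We work on the event on which the following bounds hold in all releases.
\begin{itemize}
\item At threshold $\lambda$, a vector or matrix of noise has norm at most $k\sigma\lambda\sqrt d$,
and scalar noise is at most $k\sigma\lambda$ in absolute value.
\item The inner product of the noise with one prescribed direction is at most $k\sigma\lambda$ times
the Euclidean or Frobenius norm of that direction, in absolute value. The direction is $v-x^\circ$
in Algorithm~\ref{alg:solve}, and the matrix $B\Omega$ of Section~\ref{app:pen} in a refresh. Both are
determined by the data and the earlier noise.
\item Every partial sum of the refresh noises has norm at most $k\sigma\Lambda\sqrt{dT/\eta}$.
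\end{itemize}
By Gaussian tail bounds, this event fails with probability at most $e^{O(k)-ck^2}\le\nu$. By
\eqref{eq:noise}, it gives $\|N\|\le\sqrt\eta/k$ throughout.

We have $\Phi(x^\circ)\le f^*+\nu$ and $f(x)\ge f(\Pi_\X x)-\dist(x,\X)$. Hence
\begin{equation}\label{eq:growth}
f(\Pi_\X x)-f^*+\frac{\dist(x,\X)^2}{4\nu}\le\Phi(x)-\Phi(x^\circ)+2\nu .
\end{equation}
In a regular state, \eqref{eq:pot} and \eqref{eq:growth} give $\|x^\circ\|\le2$, $\|u\|\le Ck$,
$\|x\|\le2+A^{-1/2}$ and $\tr W^{-k}\le dk^3\le2^k$. Thus $W\succeq I/2$, and Lemma~\ref{lem:frame}
applies. It yields $\|B\Omega\|_F\le2\omega/\sqrt\eta$ and $\tr\Xi\le Cdk^3/\eta$. Every probe
covariance arises from $I/\eta$ by decreases and by convex combinations with matrices $\Xi$. Therefore
\begin{equation}\label{eq:trace}
\|B\|_F^2\le\tr S\le Cdk^3/\eta .
\end{equation}

\subsection{Accuracy of the Inner Loops}
In Step~1, let $w^*$ solve $\res(w^*)=0$, and let $r_j=\|w_j-w^*\|_H$ for the $j$th iterate.
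By \eqref{eq:noise}, the noise has $H^{-1}$-norm at most $2k^{-11}(\omega+\sqrt d\|w_j\|)$.
Since $\hat H\approx H$ and $\sqrt d\|w_j-w^*\|\le r_j$, we get
$r_{j+1}\le r_j/2+Ck^{-11}(\omega+\sqrt d\|w^*\|)$. As $r_0\le e^{O(k)}$, the final iterate satisfies
\begin{equation}\label{eq:res}
\|\res(w)\|_{H^{-1}}\le k^{-10}\Theta .
\end{equation}

In both calls of Algorithm~\ref{alg:solve}, $\nabla^2\Psi\approx Q\succeq\eta I/2$ on $\mathcal K$.
For the first call this follows from Lemma~\ref{lem:gauss}.1, because the released Hessian has error
at most $k^{-11}\eta$. Let $\delta_j=s_{j+1}-s_j$. The noise in the $j$th increment has norm at most
$k^{-11}\eta\|\delta_j\|$. Projection is nonexpansive, so
\[
\|\delta_{j+1}\|_Q\le\|\delta_j-Q^{-1}(G_{j+1}-G_j)\|_Q\le\tfrac14\|\delta_j\|_Q .
\]
Thus $\delta_J$ is negligible. Also $\|\delta_j\|\le\eta^{-1/2}\le d^{-1/2}$ for all $j$. In the first
call this follows from the size of $\mathcal K$, and in the second from
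$\|\theta dw\|_{H^{-1}}\le\tau$. Up to a negligible term, $\nabla\Psi$ at the output plus the returned
normal equals minus the sum of the noises. With $g'=\nabla F(y,B')$, we obtain
\begin{equation}\label{eq:kkt}
ag'+\hat Hs=\xi_1,\qquad H\Delta-\hat Hs+\theta dw=\xi_2,
\end{equation}
where, for $i=1,2$,
\begin{equation}\label{eq:xi}
\|\xi_i\|_{H^{-1}}\le Ck^{-9},\qquad
|\ip{\xi_i}{v-x^\circ}|\le Ck^{-9}d^{1/4}\|v-x^\circ\|\le Ck^{-8}\Theta .
\end{equation}
In particular,
\begin{equation}\label{eq:Delta}
\|\bar\Delta\|\le2\|\Delta\|_H\le C(\|s\|_{\hat H}+\tau)\le Ck^{-3}.
\end{equation}
The matrix $B^+$ produced by Step~3 satisfies $B^+B^{+\top}\preceq BB^\top-k^2\Delta\Delta^\top$ and
$B^+B^{+\top}\preceq B'B'^\top$. So the tilt is well defined, and $S\succeq BB^\top$ is preserved.

\subsection{First-Order Terms in Steps 2 and 3}
Per unit mass, the new probes have total slope $g'$ and total offset
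$h'=\ip{g'}y+\ip{\nabla_BF(y,B')}{B'}-F(y,B')$. Joint convexity gives
\[
F(x,B)\ge F(y,B')+\ip{g'}{x-y}+\ip{\nabla_BF(y,B')}{B-B'}.
\]
Since $A(B-B')=\theta A'B'$, the terms with $\nabla_BF$ cancel, and
\[
A'F(y,B')-AF(x,B)+\theta A'h'\le A'\ip{g'}{\theta v+s}.
\]
Moreover $A+a=(1-1/\gamma)A+A'/\gamma$. By convexity and monotonicity of $F$, the new value of
$AF(x,B)$ is at most $(1-1/\gamma)AF(x,B)+A'F(y,B')/\gamma$. Hence the primal update and the new
probes together raise $\Pot-\Pen$ by at most
\[
\ip{ag'}{v-x^\circ}+\ip{ag'}s/\theta .
\]

The quantities $g_\pi,h_\pi,H_\pi$ are expectations of fixed functions of $Y$. Without reweighting,
the tilt would leave the law of $Y$ unchanged. By integration by parts in $r$, the weight $1+r/k^2$
adds to each quantity exactly its derivative in $p$ along $\Delta$. The weight is truncated with
probability at most $2e^{-k^2/2}$. This has a negligible effect, because $\int\|p\|\le e^{O(k)}$ by
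Section~\ref{app:clip}. So, if $\delta H$ is the change of $H$ under the tilt, then $\int g_\pi$ changes
by $(H-\eta I)\Delta$, and $\int h_\pi$ changes by $\ip{\int q_\pi}\Delta+\ip\Xi{\delta H}$.

Add the change of $\frac d2\|u-x^\circ\|^2$, and use $\int q_\pi+\eta u=Hv+\res(w)$. The total
change of $\Pot-\Pen$ is at most
\begin{align*}
\ip\Xi{\delta H}&+\frac{\ip{ag'}s}\theta+\ip{ag'+H\Delta+\theta dw}{v-x^\circ}\\
&+\ip{\res(w)}\Delta-\theta d\|w\|^2+\frac{\|\eta\Delta+\theta dw\|^2}{2d}.
\end{align*}
By \eqref{eq:res}--\eqref{eq:xi} and $\eta/d=\sqrt d$, this is at most
\begin{equation}\label{eq:first}
\ip\Xi{\delta H}-\frac{\|s\|_{\hat H}^2}\theta-\frac\theta2d\|w\|^2+\sqrt d\,\|\Delta\|_H^2+o(\tau\Theta).
\end{equation}

\subsection{The Penalty in Step 3}\label{app:pen}
We split the change of $W$ into five parts, in the following order.

\emph{Tilt.} Let $\D=B^\top\delta HB$. For $M\succeq0$ and $\tilde M=BMB^\top$, up to a negligible
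error, $\ip M\D=\int\E[\Delta^\top\nabla^2\phi\,\tilde MU]$. Cauchy--Schwarz and
Lemma~\ref{lem:gauss}.2 give $[\D]^2\le Ck\|\Delta\|_H^2$. By Lemma~\ref{lem:pen}, the penalty
rises by at most $-\ip\Xi{\delta H}+Ck^3\omega\|\Delta\|_H^2$.

\emph{Rank-one contraction.} For $E=-k^2\bar\Delta\bar\Delta^\top$ we have
$\|W^{1/2}E\|_F\le Ck^2\|\Delta\|_H^2$. By Lemmas~\ref{lem:frame}.2 and~\ref{lem:pen}, the penalty
rises by at most $Ck^2\omega\|\Delta\|_H^2$.

\emph{Scaling by $1-\theta$.} By Lemma~\ref{lem:frame}.3, the penalty rises by at most $C\tau\sqrt d$.

\emph{Refresh noise.} The noise $Z$ has $\|Z\|\le k^{-11}\sqrt d$, so $[\D]\le Ck^{-11}$ by
Lemma~\ref{lem:frame}.4. With $B,\Omega$ as they are just before this part,
$|\ip\Omega\D|=|\ip{B\Omega}Z|\le Ck^{-11}\omega$. The penalty rises by $o(\tau\Theta)$.

Each of these four parts changes $W$ by a factor $1\pm o(1/k)$. Call the result $W_1$. Its
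parameter $\omega_1$ is $(1\pm o(1))\omega$.

\emph{New probes.} With $B$ now updated and $H'=\nabla^2F(y,B')$, the final matrix is
$W_2=W_1+aB^\top H'B$. Let $\Omega_2,\omega_2$ be its parameters. By convexity of $\Pen$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\Pen(W_1)-\Pen(W_2)\ge a\ip{\Omega_2}{B^\top H'B}\ge0 .
\end{equation}
The ordered eigenvalues increase from $W_1$ to $W_2$ and are at least $1/4$. Comparing the
derivatives of $\lambda^{-k-1/2}$ and $\lambda^{-k}$ gives
\begin{equation}\label{eq:omega}
0\le\omega_1-\omega_2\le Ck\Gamma .
\end{equation}

Add these five bounds to \eqref{eq:first}. The terms $\ip\Xi{\delta H}$ cancel. By \eqref{eq:Delta} and
$1/\theta=k^4\Theta$, we have $Ck^3\omega\|\Delta\|_H^2\le\|s\|_{\hat H}^2/(2\theta)+o(\tau\Theta)$.
So Steps 2 and 3 change $\Pot$ by at most
\begin{equation}\label{eq:three}
-\frac{\|s\|_{\hat H}^2}{2\theta}-\frac\theta2d\|w\|^2-\Gamma+C\tau\sqrt d+o(\tau\Theta).
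\end{equation}
If $\gamma>1$, the first term equals $-k^2\tau\Theta/2$, and the claimed bound follows.

\subsection{Step 4}
Let $\gamma=1$. Then $x=y$ and $a=\theta A$ for the updated $A$. In this subsection $W,\Omega,\Xi$
denote the fixed matrices obtained from $W_2$, and $0\le t\le\theta$.

Fix a probe and put $K=\Xi-S$, so that $\dot S=2K$. The center $p(t)$ is well defined and smooth by
strong convexity. The velocity field $V=\dot p+KU$ transports $Y$ along the Gaussians
$\mathcal N(p(t),S(t))$, and along this flow $\dot U=-S^{-1}KU$. The slope is constant, so
$\E[\nabla^2\phi\,V]=0$. Differentiating $h_\pi$ and $H_\pi=\E[\nabla\phi\,U^\top]$ gives
\begin{equation}\label{eq:flow}
\dot h_\pi=\E[V^\top\nabla^2\phi\,SU],\qquad
\dot H_\pi-H_\pi=\E[\nabla^2\phi\,VU^\top]-H_\pi\Xi S^{-1}.
\end{equation}
Using $\E[\nabla^2\phi\,V]=0$ once more, we obtain the identity on which Step~4 rests:
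\begin{equation}\label{eq:diss}
\dot h_\pi-\ip\Xi{\dot H_\pi-H_\pi}=-e_\pi+b_\pi,\qquad b_\pi:=\tr(H_\pi\Xi S^{-1}\Xi).
\end{equation}

Define $\D(t)=B^\top\big(\int_0^t\int(\dot H_\pi-H_\pi)\,dt'\big)B$. The motion of the probes changes
$W$ by $\D(t)$ plus the positive semidefinite matrix $B^\top(\int_0^t\int H_\pi\,dt')B$. Suppose that
$B^\top H(t')B\preceq1.01W$ for $t'\le t$. Since $S(t')\succeq e^{-2t'}BB^\top$, we then have
$\int b_\pi\le1.02\tr(W\Omega^2)\le1.02\,\omega_2^2$. By \eqref{eq:flow}, Cauchy--Schwarz and
Lemma~\ref{lem:gauss}.2,
\begin{equation}\label{eq:Dt}
[\dot\D]^2\le Ck\int(e_\pi+b_\pi),\qquad\text{and so}\qquad
[\D(t)]^2\le Ck\big(t\mathcal E(t)+t^2\omega_2^2\big).
\end{equation}
If $t\mathcal E(t)\le4\tau^2$, the right side is at most $Ck\tau^2$, which forces
$B^\top H(t)B\approx W$. By continuity, the supposition therefore holds for as long as
$t\mathcal E(t)\le4\tau^2$.

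The function $t\mathcal E(t)$ is nondecreasing and $e^{O(k)}$-Lipschitz, and its releases have error at
most $\tau^2/2$. So the bisection stops after $O(k)$ rounds, at a time $t$ with
\begin{equation}\label{eq:stop}
t\mathcal E(t)\le4\tau^2,\qquad\text{and either }t=\theta\text{ or }\mathcal E(t)\ge\tau^2/\theta=\tau\Theta .
\end{equation}

Next replace $B$ by $B(I+E)$, where $E=\frac34t\Omega$. The resulting change $\D'$ of $W$ has
$[\D']\le C\tau$ by Lemma~\ref{lem:frame}.2. Since $\Omega E=\frac34t\Omega^2$,
formula~\eqref{eq:frame} and Lemma~\ref{lem:frame}.1 give
\[
\ip\Omega{\D'}\ge\big(\tfrac32-o(1)\big)\,t\,(\omega_2^2-d).
\]
Discard the positive semidefinite term above, which can only lower the penalty. Apply
Lemma~\ref{lem:pen} to $\D(t)+\D'$, and integrate \eqref{eq:diss}. Then $\int h_\pi+\Pen$ changes by at most
\[
-\mathcal E(t)+1.02\,t\omega_2^2-\ip\Omega{\D'}+Ck^3\tau^2\omega
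\le-\mathcal E(t)-\tfrac14t\omega_2^2+C\tau\sqrt d+o(\tau\Theta).
\]
As in Section~\ref{app:pen}, the factor $e^{-t}$ and the refresh add at most
$C\tau\sqrt d+o(\tau\Theta)$, and $W$ stays positive definite. The slopes do not change. The new
smoothing covariance is at most $e^{-2t}(BB^\top+2t\Xi)\preceq S(t)$, as required.

It remains to bound the primal term. By Lemma~\ref{lem:gauss}.1,
$\nabla^2F(x,B(I+rE))\approx H'$ for $r\in[0,1]$. Using
$\nabla_BF(x,B)=\nabla^2F(x,B)B$, the bound $tA\le a$, and \eqref{eq:Gamma}, we get
\[
A\big(F(x,B(I+E))-F(x,B)\big)\le\big(\tfrac34+o(1)\big)tA\ip\Omega{B^\top H'B}\le\tfrac78\Gamma .
\]
The factor $e^{-t}$ only lowers $F$.

By \eqref{eq:stop} and $\omega_2\le2\Theta$, we have
$\mathcal E(t)+t\omega_2^2/4\ge\theta\omega_2^2/4$. Together with \eqref{eq:three},
\[
\Pot^+-\Pot\le-\tfrac12\theta d\|w\|^2-\tfrac14\theta\omega_2^2-\tfrac18\Gamma+C\tau\sqrt d+o(\tau\Theta).
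\]
By \eqref{eq:omega}, either $\omega_2\ge\omega/2$ or $\Gamma\ge c\omega/k\ge\theta\omega^2$. In both cases
the first three terms sum to at most $-c\theta\Theta^2=-c\tau\Theta$. This proves the bound for
$\gamma=1$.

\subsection{No Contribution Is Clipped}\label{app:clip}
Fix one record. Until the last sentence of this subsection, $\int$ refers only to the probes of that
record, for which $\nabla^2\phi\preceq3I$.

\emph{Centers.} The averaged gradient of $l$ is monotone in $p$, and the gradient of
$\frac12\dist(\cdot,\X)^2$ at $Y$ is $Y-\Pi_\X Y$. Taking the inner product of $g_\pi$ with $p$ gives
$\|p\|\le\|g_\pi\|+2+\sqrt{\tr S}$. A new probe has $\|y\|\le Ck+A^{-1/2}$, so by \eqref{eq:trace} its
slope has norm at most $C(k^2+A^{-1/2})$. Since $a\le A$, all new probes together add at most
$Ck^2\bar A$ to $\int\|g_\pi\|$. A tilt adds at most $C\bar Ak\|\Delta\|\le C\bar Ak/\sqrt\eta$, and
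Step~4 adds nothing. Over $k^6\sqrt d$ iterations, therefore, $\int\|p\|\le Ck^7\bar A$.

\emph{Step 1.} We have $\E\|\Xi U\|^2=\tr(\Xi S^{-1}\Xi)\le\|B\Omega\|_F^2$. So the contribution has norm
at most
\[
3\int\big(\|p\|+\sqrt{\tr S}+\|B\Omega\|_F+\|u\|+\|w\|\big)\le\Lambda(1+\omega/\sqrt\eta+\|w\|).
\]

\emph{Step 2 and Algorithm~\ref{alg:solve}.} The Hessian contribution has Frobenius norm at most
$3\theta A'\sqrt d\le\Lambda$. The gradient contribution has norm at most
$C\theta A'(k^2+A^{-1/2})\le\Lambda/\sqrt d$. An increment has norm at most $C\bar A\|\delta_j\|$.

\emph{First refresh.} We use Bessel's inequality $\|\E[Xz^\top]\|_F^2\le\E\|X\|^2$. The tilt changes
$H_\pi$ by $\E[\nabla^2\phi\,\Delta U^\top]$. Since $BB^\top\preceq S$, it changes $H_\pi B$ by at most
$3\|\Delta\|\le3/\sqrt\eta$ in Frobenius norm. The new probe and the change of $B$ contribute at most
$C\bar A(\theta\|B\|_F+k^2\|\Delta\|\|\bar\Delta\|)$. By \eqref{eq:trace}, the total is at most
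$Ck^2\bar A/\sqrt\eta$.

\emph{Step 4.} By \eqref{eq:trace},
$\|KS^{-1/2}\|_F\le C\|B\Omega\|_F+\sqrt{\tr S}\le Ck^2\omega/\sqrt\eta$. The condition
$\E[\nabla^2\phi\,V]=0$ says that $\dot p$ minimizes $e_\pi$, so $e_\pi\le3\|KS^{-1/2}\|_F^2$.
The contribution to $t\mathcal E(t)$ is therefore at most $Ck^4\bar A/\eta$. By \eqref{eq:flow},
$\dot H_\pi=\E[\nabla^2\phi\,VU^\top]-H_\pi KS^{-1}$. Bessel's inequality gives
$\|\dot H_\pi B\|_F\le C\|KS^{-1/2}\|_F$. The matrix $B$ changes by at most
$t(\|B\|_F+\|B\Omega\|_F)$ in Frobenius norm. Since $t\omega\le\tau$, the contribution to the second
refresh is at most $Ck^2\bar A/\sqrt\eta$.

All contributions are thus within their thresholds. For $\phi_0$, the same estimates hold with extra
powers of $1/\nu$, which justifies the bounds $e^{O(k)}$ used above.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sc}}\label{app:main}
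\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\bar A<1$, the claimed bound exceeds $L_0D$ and holds at every point of $\X$. Otherwise, work on
the event of Lemma~\ref{lem:step}, which has probability at least $1-\nu\ge1-\alpha^3$. Initially $W=I$ and
$\Pot\le Cd$, so the state is regular.

Put $C_2=(C_1+1)/c_1$. Call an iteration \emph{long} if $\gamma=1$ and $\Theta\le C_2\sqrt d$.
A long iteration raises $\log A$ by at least $\theta\ge\tau/(C_2\sqrt d)$, and it raises $\Pot$ by at
most $C_1\tau\sqrt d$. Every other iteration lowers $\Pot$ by at least $\tau\sqrt d$ and does not
lower $A$.

Since $\log(\bar A/\nu^2)\le3k$, there are $O(k\sqrt d/\tau)$ long iterations. Together they raise $\Pot$
by $O(dk)$. Since $\Pot\ge0$, there are also $O(k\sqrt d/\tau)$ other iterations. These bounds apply to
every initial segment of regular iterations. By induction, $\Pot\le Cdk\le dk^2$ throughout, all
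states are regular, and the loop ends after $O(k^5\sqrt d)\le k^6\sqrt d$ iterations. It uses
$O(k^7\sqrt d)\le T$ rounds.

At the end $A\ge\bar A$. By \eqref{eq:pot} and \eqref{eq:growth},
\[
f(\hat x)-f^*\le dk^2/\bar A+2\nu\le2k^{27}\alpha .
\]
Undoing the normalization multiplies this by $(L_0+L_1D)D$. The bound in expectation follows from
Theorem~\ref{thm:dp} and $f(\hat x)-f^*\le L_0D$. If the value in \eqref{eq:alpha} exceeds $1$, any fixed
point of $\X$ satisfies that bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
We may take $D$ to be the exact diameter of $\X$, so that $D\le2L_0/\mu$. Let $\alpha$ be as in
\eqref{eq:alpha}. If $\alpha>1$, any point of $\X$ suffices. Otherwise put
$J=\lceil\log_2(2/\alpha)\rceil$ and $\alpha'=\alpha\sqrt J$; again we may assume $\alpha'\le1$.
We run Algorithm~\ref{alg:main} at most $J$ times with input $\alpha'$. By \eqref{eq:rho} and
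composition, the whole protocol is $(\varepsilon,\delta)$-DP. Write $\bar\alpha=2k^{27}\alpha'$ for the
factor in Theorem~\ref{thm:main}.

We maintain a center in $\X$ and a radius $r$, initially $D$, such that the minimizer $x^*$ of $f$ on
$\X$ lies within distance $r$ of the center. Run the algorithm on the intersection of $\X$ with this ball.
With $G_r=L_0+L_1\min\{D,2r\}$, a successful run has $f(\hat x)-f^*\le2\bar\alpha G_rr$.

If $r\ge16\bar\alpha G_r/\mu$, strong convexity gives $\|\hat x-x^*\|\le r/2$. We then recenter at
$\hat x$ and halve $r$. Otherwise we stop, with loss at most $32\bar\alpha^2G_r^2/\mu$. Since
$D\le2L_0/\mu$, we stop within $J$ runs. Some run fails with probability at most $J\alpha'^3$, which adds
at most $2J\alpha'^3L_0^2/\mu$ to the expected loss. As $G_r\le L_0+L_1D$, the first claim follows.

Finally, suppose that $L_1/\mu\le1/(64\bar\alpha)$. When we stop, $2L_1r\le G_r/2$, and hence
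$G_r\le2L_0$. This proves the second claim.
\end{proof}

\end{document}
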